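# Identical Policies in Zero-Sum Mean-Field Team Games: Sharp Guarantees for Teams with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms for games between two large teams usually give all teammates the same policy. The existing justification is an exploitability bound of order $1/\sqrt{\min\{N_1,N_2\}}$, stated for memoryless policies. We prove a guarantee for teams in which every agent has its own policy and perfect recall. For a fixed horizon, a Markov-perfect identical policy of the finite-population game has exploitability

$$O\big(\sqrt{|\mathcal X|/N_1}+\sqrt{|\mathcal Y|/N_2}\big),$$

where $\mathcal X,\mathcal Y$ are the state spaces. This order is optimal in all four parameters. The main obstacle is that teammates can use the public empirical distributions to agree on a secret. We control this effect with a concentration inequality for adaptively chosen histograms that contains no logarithm of the team size. We also locate the horizon $T$ at which the guarantee ends: in a tracking game with $N$ agents per team and $d=o(N)$ states, identical policies are asymptotically optimal if and only if $dT\log T=o(N)$. Finally, we show that the earlier bound is false in its memoryless form.

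## 1 Introduction

The joint policy space of a team grows exponentially with its size, so scalable methods train one policy per team. That policy takes an agent's own state and the empirical distributions (EDs) of the two teams as input. The restriction is safe only if neither team gains much by abandoning it.

For zero-sum mean-field team games, Guan, Afshari and Tsiotras [2] studied this question for policies computed in the infinite-population limit. Jeloka, Guan and Tsiotras [1] turned to policies optimized directly in the finite game, as in their MF-MAPPO algorithm. Their main guarantee [1, Theorem 3.1] asserts that such a policy is $O(1/\sqrt{\min\{N_1,N_2\}})$-optimal among non-identical Markov policies. Both works exclude agents with **memory**.

Memory brings a difficulty that does not arise for a single team. Suppose two teammates privately toss coins, and the ED shows exactly one head. Each now knows both outcomes, while the opponent knows neither. A team that spreads such a **secret correlation** widely can randomize its whole distribution unpredictably, which no identical Markov policy can do. A guarantee must therefore bound how much secrecy the public EDs can generate.

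> **Contributions.**
>
> (i) We bound the exploitability of identical policies when both teams may use non-identical policies with perfect recall (Theorem 1). The bound is explicit, covers approximate solutions, and depends on the square roots of the state-space sizes.
>
> (ii) We show that the bound is optimal for a fixed horizon (Proposition 2). In particular, the exponent $1/2$ cannot be improved.
>
> (iii) We show that its horizon factor is necessary up to logarithms, and that the threshold $dT\log T\asymp N$ is exact up to constants (Theorem 2).
>
> (iv) We give two counterexamples to [1, Theorem 3.1] as stated (Proposition 1). They explain the two ways in which our formulation differs.

**Table 1.** Finite-population bounds with $N$ agents per team, $d$ states and $a$ actions. Horizon and discount factors are suppressed.

| Work | Competing policies | Bound |
|---|---|---|
| Shao, Shen and Laurière [3] | identical, Markov, Lipschitz | $d\sqrt{a/N}$ |
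| Guan et al. [2], Jeloka et al. [1] | non-identical, Markov | $d/\sqrt N$ (but see Proposition 1) |
| This paper | non-identical, perfect recall | $\sqrt{d/N}$, optimal |

**Related Work.** Table 1 lists the closest bounds. Lambrecht and Laurière [4] analyze the infinite-population model without a finite-agent approximation theorem. Braun et al. [5] allow history-dependent policies in a cooperative problem, where there is no opponent to hide from. Sanjari, Saldi and Yüksel [6] study equilibria and common randomness in exchangeable team-against-team games. Gossner and Tomala [7] study secret correlation in long repeated games, and Bavly and Neyman [8] study correlation concealed from boundedly rational opponents.

We borrow several tools. Replacing a non-identical policy by an averaged prescription comes from [2], and conditioning on common information follows [9]. Our concentration proof combines ghost samples, as in [10], with Fourier anti-concentration in the style of [11]. Its self-normalized form resembles [12]. The lower bound uses the random coin-weighing designs of Erdős and Rényi [13].

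## 2 Problem Formulation

We use the model of [1]. The Blue team has $N_1$ agents with finite state and action spaces $\mathcal X,\mathcal U$. The Red team has $N_2$ agents with finite spaces $\mathcal Y,\mathcal V$. The initial joint states are fixed. We write $\mu_t,\nu_t$ for the EDs of the two teams' states, and call $H_t=(\mu_s,\nu_s)_{s\le t}$ the *public history*. Logarithms are natural unless a base is shown.

**Dynamics and Rewards.** Given the current states and actions, agents move independently, with kernels $f_t(\cdot\mid x,u,\mu_t,\nu_t)$ for Blue and $g_t(\cdot\mid y,v,\mu_t,\nu_t)$ for Red. Blue maximizes and Red minimizes

$$J(\phi,\psi)=\mathbb E\sum_{t=0}^T r_t(\mu_t,\nu_t).$$

**Assumption 1 (Lipschitz model).** Let $\Delta=\mathrm{d_{TV}}(\mu,\mu')+\mathrm{d_{TV}}(\nu,\nu')$. Replacing $(\mu,\nu)$ by $(\mu',\nu')$ changes $f_t$ and $g_t$ by at most $L_f\Delta$ and $L_g\Delta$ in $\ell_1$ norm, and changes $r_t$ by at most $L_{r,t}\Delta$.

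**Information Structure.** We consider the following classes of team policies.

- $\Phi,\Psi$ (*identical Markov*): teammates draw their actions independently from one rule, which depends on time, the agent's state and $(\mu_t,\nu_t)$.
- $\Phi^{N_1},\Psi^{N_2}$ (*non-identical Markov*): the rule may also depend on the agent's index.
- $\Phi^{\rm rec},\Psi^{\rm rec}$ (*perfect recall*): an agent's action is any measurable function of its index, its own state and action history, $H_t$, and a private random seed. All seeds are independent.
- $\Psi^{\rm pub}$ (*identical with public memory*): Red agents draw independently from one rule, which depends on the agent's state and $H_t$.
- $\Psi^{\rm all}$ (*centralized*): one randomizing controller picks all Red actions, knowing all states up to time $t$ and all earlier actions.

Thus $\Psi\subseteq\Psi^{\rm pub}\subseteq\Psi^{\rm rec}\subseteq\Psi^{\rm all}$, $\Psi^{N_2}\subseteq\Psi^{\rm rec}$ and $\Phi\subseteq\Phi^{N_1}\subseteq\Phi^{\rm rec}$. Policies are defined on all histories, including those of probability zero.

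**Optimization Objective.** The benchmark in [1, 2] is $\underline J^{N*}=\max_{\Phi^{N_1}}\min_{\Psi^{N_2}}J$. Our benchmark and exploitability are

$$\underline J^{\rm rec}=\sup_{\phi\in\Phi^{\rm rec}}\inf_{\psi\in\Psi^{\rm rec}}J(\phi,\psi),\qquad \mathcal E(\phi)=\underline J^{\rm rec}-\inf_{\psi\in\Psi^{\rm rec}}J(\phi,\psi).$$

**Training over Identical Policies.** A *prescription* is a map $\pi:\mathcal X\to\mathcal P(\mathcal U)$ or $\sigma:\mathcal Y\to\mathcal P(\mathcal V)$. Let $(\mu^+,\nu^+)$ be the random next EDs when all agents independently follow $\pi$ and $\sigma$ from $(\mu,\nu)$. On the finite set of ED pairs, put $W_T=r_T$ and

$$Q_t(\mu,\nu,\pi,\sigma)=r_t(\mu,\nu)+\mathbb E\,W_{t+1}(\mu^+,\nu^+),\qquad W_t(\mu,\nu)=\max_\pi\min_\sigma Q_t(\mu,\nu,\pi,\sigma).$$

The extrema are attained because $Q_t$ is polynomial in $(\pi,\sigma)$. We abbreviate $W_0(\mu_0,\nu_0)$ to $W_0$. Let $\ell_t$ be the least Lipschitz constant of $W_t$ with respect to $\Delta$.

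**Definition 1.** The *residual* of $\phi\in\Phi$ is $\eta(\phi)=\sum_{t<T}\eta_t$, where

$$\eta_t=\max_{\mu,\nu}\Big[W_t(\mu,\nu)-\min_\sigma Q_t\big(\mu,\nu,\phi_t(\cdot\mid\cdot,\mu,\nu),\sigma\big)\Big].$$

The policy is *Markov-perfect* if $\eta(\phi)=0$.

Once Blue fixes $\phi\in\Phi$, Red's problem over $\Psi$ is a Markov decision process on ED pairs. Backward induction therefore gives $W_0=\max_\Phi\min_\Psi J$, and every Markov-perfect policy solves this problem. It is the training problem of [1].

**Tracking Scenario.** Both teams have $N$ agents, the states and actions are $1,\dots,d$ with $d\ge2$, and $T\ge2$. Each agent moves to the state named by its action, except that all agents are sent to state 1 at time $T-1$. The only reward is $r_T=\mathrm{d_{TV}}(\mu,\nu)$. So Red must predict Blue's last move, and Blue can use the earlier steps to communicate in public.

## 3 Guarantees for Identical Policies under Perfect Recall

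**Theorem 1.**

**(a)** Every $\phi\in\Phi$ satisfies

$$\inf_{\psi\in\Psi^{\rm all}}J(\phi,\psi)\ \ge\ W_0-\eta(\phi)-\sqrt{\frac{|\mathcal Y|}{N_2}}\sum_{t=1}^T\ell_t .$$

**(b)** Blue's perfect-recall policies satisfy

$$\sup_{\phi\in\Phi^{\rm rec}}\inf_{\psi\in\Psi^{\rm pub}}J(\phi,\psi)\ \le\ W_0+7\sqrt{\frac{|\mathcal X|}{N_1}}\sum_{t=1}^T\ell_t\sqrt{t\log(70t)} .$$

**(c)** Under Assumption 1, $\ell_t\le\sum_{s=t}^TL_{r,s}\Lambda^{s-t}$, where $\Lambda=1+(L_f+L_g)/2$.

Consequently, for a fixed horizon and fixed Lipschitz constants, every $\phi\in\Phi$ satisfies

$$\mathcal E(\phi)\le\eta(\phi)+O\Big(\sqrt{|\mathcal X|/N_1}+\sqrt{|\mathcal Y|/N_2}\Big).$$

The same conclusion holds if $\Psi^{\rm rec}$ is replaced in the definition of $\mathcal E$ by any class between $\Psi^{\rm pub}$ and $\Psi^{\rm all}$. No continuity of any policy is assumed.

Parts (a) and (c) adapt the arguments of [2] to the finite-population recursion. The main new content is (b). Given the public history, Blue's agents are no longer independent, so the law of large numbers does not apply directly. The following lemma takes its place.

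**Lemma 1 (Adaptive histograms).** Let $Z_1,\dots,Z_N$ be independent. For $s=1,\dots,t$, let $\mu_s$ be the ED of the variables $e_{i,s}(Z_i;\mu_1,\dots,\mu_{s-1})$, $i\le N$, where the $e_{i,s}$ are measurable maps into a set of size $d$. For a fixed history $h$, let $m(h)$ be the average over $i$ of the laws of $e_{i,t}(Z_i;h)$. Then

$$\mathbb E\,\mathrm{d_{TV}}\big(\mu_t,\,m(\mu_1,\dots,\mu_{t-1})\big)\le\sqrt{\frac{10\,d\,t\log(70t)}{N}} .$$

A union bound over histories, as in adaptive data analysis [14], gives order $\sqrt{dt\log N/N}$. This would lose the optimal rate in $N$. Lemma 1 replaces $\log N$ by $\log t$, although the histograms are published exactly.

### 3.1 The Need for Memory and Markov Perfection

Theorem 3.1 of [1] asserts that any solution $\phi$ of $\max_\Phi\min_\Psi J$ satisfies

$$\min_{\psi\in\Psi^{N_2}}J(\phi,\psi)\ge\underline J^{N*}-O\big(1/\sqrt{\min\{N_1,N_2\}}\big).$$

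This fails for two separate reasons.

**Proposition 1.** There are two games satisfying Assumption 1, with two states per team and data independent of $N_1,N_2$, that have the following properties.

**(i)** In the first game, if $N_1$ is even, then $\underline J^{N*}\ge\frac12$, while every $\phi\in\Phi$ satisfies

$$\min_{\psi\in\Psi}J(\phi,\psi)\le\frac1{2\sqrt{N_1}}+\frac1{2\sqrt{N_2}}.$$

**(ii)** In the second game, if $N_2\ge20$ is even, then some solution $\phi$ of $\max_\Phi\min_\Psi J$ has $\min_{\Psi^{N_2}}J(\phi,\cdot)\le\frac12$, while another identical policy guarantees 1 against every opponent.

In (i), Blue tosses a public coin and stores the outcome in the assignment of agents to states. A memoryless opponent then forgets it. This exploits the fact, noted in [2], that the ED is not an information state for non-identical policies. Since (i) covers every identical policy, it also contradicts the guarantee of [2] as quoted in [1, Appendix E]. In (ii), the policy behaves badly at an ED that identical opponents rarely reach. Markov perfection rules this out.

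A weaker form of the memoryless statement survives. Let $\overline W_0$ come from the same recursion with $\min_\sigma\max_\pi$ in place of $\max_\pi\min_\sigma$. Parts (a) and (c), with the teams exchanged, give $\underline J^{N*}\le\overline W_0+O(\sqrt{|\mathcal X|/N_1})$. Hence the bound of [1] holds for Markov-perfect policies once the duality gap $\overline W_0-W_0$ is added to the error.

## 4 Lower Bounds

### 4.1 Fixed Horizon

**Proposition 2.** Let $d\ge2$. There are games with $T=1$, $L_f=L_g=0$ and $L_{r,t}\le1$ in which every Markov-perfect $\phi$ satisfies, respectively:

- $\mathcal E(\phi)\ge\frac1{38}\sqrt{d/N_1}$, where $|\mathcal X|=d$ divides $N_1$ and $N_2$ is arbitrary;
- $\mathcal E(\phi)\ge\frac1{76}\sqrt{d/N_2}$, where $|\mathcal Y|=d$ divides $N_2$ and $N_1$ is arbitrary.

Appending steps without reward extends these examples to any horizon. So both terms of Theorem 1 are necessary.

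### 4.2 Long Horizons: Emergent Secret Correlation

The factor $\sqrt{t\log(70t)}$ has no counterpart in [1, 2]. The next theorem shows that it reflects what teams with memory can actually do.

**Theorem 2.** In the tracking game, every $\phi\in\Phi$ satisfies $\mathcal E(\phi)\le15\sqrt{dT\log(70T)/N}$. There are absolute constants $c,C>0$ such that, for $T\ge C$ and $N\ge Cd$, every $\phi\in\Phi$ also satisfies

$$\mathcal E(\phi)\ge c\min\Big\{1,\frac{dT\log T}{N}\Big\}-\sqrt{\frac dN},\tag{1}$$

$$\mathcal E(\phi)\ge c\min\Big\{1,\sqrt{\frac{dT}{N\log N}}\Big\}\qquad\text{if }T\ge C\log N.\tag{2}$$

In particular, along any sequence of games with $d/N\to0$, we have $\mathcal E(\phi)\to0$ if and only if $dT\log T/N\to0$.

By (2), the upper bound is tight within a factor $O(\log N)$ whenever $C\log N\le T\le N/d$. With two states, identical policies stop being asymptotically optimal exactly when the horizon reaches order $N/\log N$.

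## 5 Conclusion

Identical Markov policies remain near-optimal when both teams have individual policies and perfect recall. The rate is optimal for fixed horizons, and secret correlation determines how long the guarantee lasts. A logarithmic gap remains at intermediate horizons. As in earlier work, the constants $\ell_t$ may grow exponentially with the horizon under coupled dynamics. Our results bound exploitability in terms of the residual, and do not show that a particular learning algorithm makes the residual small.

## A Proof of Lemma 1

*Sketch of Proof.* Symmetrization turns the histograms into adaptive linear queries on random signs. We bound the probability of each transcript by a Gaussian density with a transcript-dependent covariance. That density factors in the order of the queries, so it can be summed over all transcripts. Its determinant absorbs all dependence on $N$.

**Lemma 2.** Let $\varepsilon$ be uniform on $\{-1,1\}^N$. For $k=1,\dots,D$, let $w_k=\langle a_k,\varepsilon\rangle$, where $a_k\in\mathbb Z^N$ is a function of $w_1,\dots,w_{k-1}$. Let $A$ have rows $a_k$, and put $G=I+AA^{\mathsf T}$. Suppose every column of $A$ always has $\ell_1$ norm at most an integer $B\ge1$. Then

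$$\mathbb E\exp\big(\tfrac18w^{\mathsf T}G^{-1}w\big)\le(35B)^D.$$

*Proof.* Fix an attainable transcript $w$. It determines $A$, with columns $A_1,\dots,A_N$. By induction on $k$, this transcript occurs exactly when $A\varepsilon=w$.

**Step 1 (Tilted Fourier inversion).** For $\lambda\in\mathbb R^D$,

$$e^{\langle\lambda,w\rangle}\,\mathbb P(A\varepsilon=w)=\int_{[0,2\pi]^D}e^{-\mathrm i\langle\xi,w\rangle}\prod_{j=1}^N\cosh\big(\langle\lambda,A_j\rangle+\mathrm i\langle\xi,A_j\rangle\big)\,\frac{d\xi}{(2\pi)^D}.$$

For real $u,v$, the bounds $\cosh^2u\le e^{u^2}$ and $1/\cosh^2u=1-\tanh^2u\ge1-u^2$ give

$$|\cosh(u+\mathrm iv)|^2=\cosh^2u\Big(1-\frac{\sin^2v}{\cosh^2u}\Big)\le\exp(2u^2-\sin^2v).$$

Put $q(\xi)=\sum_j\sin^2\langle\xi,A_j\rangle$, which is $\pi$-periodic in each coordinate. The product above has modulus at most $\exp(\lambda^{\mathsf T}G\lambda-q(\xi)/2)$. Taking $\lambda=\frac12G^{-1}w$ yields

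$$\mathbb P(A\varepsilon=w)\le e^{-w^{\mathsf T}G^{-1}w/4}\;\pi^{-D}\int_{[0,\pi]^D}e^{-q(\xi)/2}\,d\xi.\tag{3}$$

**Step 2 (The integral).** Cut $[0,\pi]^D$ into $(2B)^D$ closed cubes of side $\pi/(2B)$. Let $\xi_0$ minimize $q$ on one cube, let $\xi$ lie in that cube, and set $\zeta=\xi-\xi_0$.

We have $|\langle\zeta,A_j\rangle|\le\pi/2$ for every $j$. Using $|\sin v|\ge2|v|/\pi$ on this range, and $\sin^2(v-v')\le2\sin^2v+2\sin^2v'$, we get

$$\frac4{\pi^2}\|A^{\mathsf T}\zeta\|_2^2\le q(\zeta)\le2q(\xi)+2q(\xi_0)\le4q(\xi).$$

Since $\|\zeta\|_2^2\le D\pi^2/4$, it follows that $q(\xi)\ge\pi^{-2}\zeta^{\mathsf T}G\zeta-D/4$. Integrating over all $\zeta\in\mathbb R^D$ bounds the integral on the cube by $e^{D/8}(2\pi^3)^{D/2}(\det G)^{-1/2}$. We sum over the cubes and use $2e^{1/8}\sqrt{2\pi}<5.7$. Then (3) becomes

$$\mathbb P(A\varepsilon=w)\le(5.7B)^D(\det G)^{-1/2}e^{-w^{\mathsf T}G^{-1}w/4}.\tag{4}$$

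**Step 3 (Summing over transcripts).** The leading $k\times k$ block of $G$ depends only on $w_1,\dots,w_{k-1}$. Successive Schur complements give

$$\det G=\prod_k\tau_k^2,\qquad w^{\mathsf T}G^{-1}w=\sum_k\frac{(w_k-\hat w_k)^2}{\tau_k^2},$$

where $\tau_k$ and $\hat w_k$ depend only on $w_1,\dots,w_{k-1}$. Also $\tau_k\ge1$, because $G\succeq I$. By (4),

$$\mathbb E\,e^{w^{\mathsf T}G^{-1}w/8}\le(5.7B)^D\sum_w\prod_k\tau_k^{-1}e^{-(w_k-\hat w_k)^2/(8\tau_k^2)}.$$

The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. So summing the $k$th factor over $w_k\in\mathbb Z$ gives at most $1+\sqrt{8\pi}<6.02$. We sum out $w_D,\dots,w_1$ in this order, and note that $5.7\cdot6.02<35$. ∎

*Proof of Lemma 1.* We may assume $d\le N$, since otherwise the bound exceeds 1. Take independent copies $Z_i^+,Z_i^-$ of each $Z_i$ and independent uniform signs $\varepsilon_i$. Realize $Z_i=Z_i^{\varepsilon_i}$ and put $Z_i'=Z_i^{-\varepsilon_i}$. Then $Z'$ is an independent copy of $Z$.

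Write $\mu_{<s}=(\mu_1,\dots,\mu_{s-1})$, and let $\mu_s'$ be the ED of the variables $e_{i,s}(Z_i';\mu_{<s})$. We have $m(\mu_{<t})=\mathbb E[\mu'_t\mid Z]$. By convexity it suffices to bound $\mathbb E\,\mathrm{d_{TV}}(\mu_t,\mu_t')$.

Condition on all $Z_i^\pm$. For each time $s\le t$ and state $x$, define a row by

$$a_{s,x}(i)=\mathbf 1\{e_{i,s}(Z_i^+;\mu_{<s})=x\}-\mathbf 1\{e_{i,s}(Z_i^-;\mu_{<s})=x\}.$$

Its answer is $w_{s,x}=N(\mu_s(x)-\mu_s'(x))$. The sum $\mu_s+\mu_s'$ is determined by $Z^\pm$ and $\mu_{<s}$. By induction, the answers up to time $s$ therefore determine $\mu_1,\dots,\mu_s$. So each row, in time order, is a function of earlier answers.

Lemma 2 applies with $D=dt$ and $B=2t$. Jensen's inequality gives

$$\mathbb E\,w^{\mathsf T}G^{-1}w\le8dt\log(70t).$$

Let $\kappa$ equal the sign of $w_{t,x}$ at coordinate $(t,x)$, and zero at earlier times. Every entry of $A^{\mathsf T}\kappa$ is at most 2 in absolute value, so $\kappa^{\mathsf T}G\kappa\le d+4N\le5N$. By Cauchy–Schwarz,

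$$2N\,\mathrm{d_{TV}}(\mu_t,\mu_t')=\langle\kappa,w\rangle\le\sqrt{5N\,w^{\mathsf T}G^{-1}w}.$$

Taking expectations and applying Jensen's inequality once more proves the lemma. ∎

## B Proof of Theorem 1

*Sketch of Proof.* We compare each team's actual move with an identical prescription that has the same mean. For (b), Red responds to Blue's conditional mean given the public history, and Lemma 1 bounds the prediction error.

*Proof.* If $\rho$ is the ED of $N$ independent variables in a set of size $d$, then $\operatorname{Var}\rho(x)\le\mathbb E\rho(x)/N$. Cauchy–Schwarz gives the standard bound

$$\mathbb E\,\mathrm{d_{TV}}(\rho,\mathbb E\rho)\le\tfrac12\sqrt{d/N}.\tag{5}$$

**Step 1 (Part (a)).** Fix $\psi\in\Psi^{\rm all}$. Condition on all states and actions before Blue's time-$t$ draw, and on Red's joint action at time $t$. Let $\sigma(v\mid y)$ be the fraction of Red agents at $y$ that play $v$, chosen arbitrarily at empty states. Let $\hat\nu$ be an independent draw of the next Red ED under the prescription $\sigma$.

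Both $\nu_{t+1}$ and $\hat\nu$ are EDs of independent variables, and they have the same mean. By (5), their expected distance is at most $\sqrt{|\mathcal Y|/N_2}$. The ED $\mu_{t+1}$ is independent of both and is generated by Blue's prescription $\phi_t$. Hence, conditionally,

$$
\begin{aligned}
r_t(\mu_t,\nu_t)+\mathbb E\,W_{t+1}(\mu_{t+1},\nu_{t+1})&\ge Q_t(\mu_t,\nu_t,\phi_t,\sigma)-\ell_{t+1}\sqrt{|\mathcal Y|/N_2}\\
&\ge W_t(\mu_t,\nu_t)-\eta_t-\ell_{t+1}\sqrt{|\mathcal Y|/N_2}.
\end{aligned}
$$

Taking expectations and summing over $t<T$ proves (a).

**Step 2 (Red's response for part (b)).** Fix $\phi\in\Phi^{\rm rec}$. We construct $\psi\in\Psi^{\rm pub}$ forward in time. Once $\psi$ is specified before time $t$, the joint law of $H_t$ and Blue's time-$t$ states and actions is determined.

Let $\pi_t(u\mid x)$ be the conditional expectation, given $H_t$, of the fraction of Blue agents at $x$ that play $u$. Define it arbitrarily at empty states and null histories. Red uses a prescription $\sigma_t$ that minimizes $Q_t(\mu_t,\nu_t,\pi_t,\cdot)$. By construction,

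$$\bar\mu:=\mathbb E[\mu_{t+1}\mid H_t]=\sum_{x,u}\mu_t(x)\,\pi_t(u\mid x)\,f_t(\cdot\mid x,u,\mu_t,\nu_t).\tag{6}$$

**Step 3 (Blue is predictable).** Realize each transition using an independent uniform random variable. Let $Z_i$ collect Blue agent $i$'s seed and transition variables, and let $\omega$ collect all of Red's random inputs. Then $Z_1,\dots,Z_{N_1},\omega$ are independent.

Simulating agent $i$ along a given public history shows that its state at time $s$ has the form $e_{i,s}(Z_i;H_{s-1})$. Given $\omega$, the history $H_{s-1}$ is a function of $\mu_1,\dots,\mu_{s-1}$, because Red's policy and dynamics depend on Blue only through the EDs.

We may therefore apply Lemma 1 conditionally on $\omega$. For fixed $h$, let $m(h)$ be the average of the laws of $e_{i,t+1}(Z_i;h)$. Then

$$\mathbb E\,\mathrm{d_{TV}}\big(\mu_{t+1},m(H_t)\big)\le\delta_{t+1},\qquad\delta_s:=\sqrt{10|\mathcal X|\,s\log(70s)/N_1}.$$

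By convexity, $\mathbb E\,\mathrm{d_{TV}}(\bar\mu,m(H_t))\le\delta_{t+1}$ as well. Hence $\mathbb E\,\mathrm{d_{TV}}(\mu_{t+1},\bar\mu)\le2\delta_{t+1}$.

**Step 4 (Part (b)).** Given $H_t$, let $\hat\mu$ be an independent draw of the next Blue ED under the prescription $\pi_t$. Its conditional mean is $\bar\mu$ by (6). Step 3 and (5) give

$$\mathbb E\,\mathrm{d_{TV}}(\mu_{t+1},\hat\mu)\le2\delta_{t+1}+\tfrac12\sqrt{|\mathcal X|/N_1}\le7\sqrt{|\mathcal X|(t+1)\log(70(t+1))/N_1}.$$

Given $H_t$, the ED $\nu_{t+1}$ has the law generated by $\sigma_t$ and is independent of $\hat\mu$. Thus

$$r_t(\mu_t,\nu_t)+\mathbb E[W_{t+1}(\hat\mu,\nu_{t+1})\mid H_t]=\min_\sigma Q_t(\mu_t,\nu_t,\pi_t,\sigma)\le W_t(\mu_t,\nu_t).$$

Replacing $\hat\mu$ by $\mu_{t+1}$ costs at most $\ell_{t+1}\,\mathbb E\,\mathrm{d_{TV}}(\mu_{t+1},\hat\mu)$ in expectation. Summing over $t<T$ proves (b).

**Step 5 (Part (c)).** Take two ED pairs at distance $\Delta$ and apply the same prescriptions to both. Label the agents so that exactly $N_1\mathrm{d_{TV}}(\mu,\mu')$ Blue agents start in different states in the two systems. Give each remaining agent the same action in both systems and couple its transitions maximally. The expected distance between the next Blue EDs is then at most $\mathrm{d_{TV}}(\mu,\mu')+L_f\Delta/2$.

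Couple Red in the same way, independently. The two values of $Q_t$ differ by at most $(L_{r,t}+\Lambda\ell_{t+1})\Delta$, and taking the max–min preserves this bound. Since $\ell_T\le L_{r,T}$, part (c) follows.

The bound on $\mathcal E$ follows from (a)–(c) and $\Psi^{\rm pub}\subseteq\Psi^{\rm rec}\subseteq\Psi^{\rm all}$. ∎

## C Proof of Proposition 1

In both games the states and actions are $\{0,1\}$, all agents start at 0, and unspecified rewards vanish.

**(i)** Let $T=3$ and $r_3=|\mu(1)-\nu(1)|$. Blue's next state equals its action. Red is held at 0 through time 2, and its state at time 3 equals its action at time 2. Put $p_i=i\bmod2$, and consider this policy in $\Phi^{N_1}$.

1. At time 0, agent 1 plays a fair bit $b$, and all others play 0.
2. At time 1, agent $i$ reads $b=N_1\mu_1(1)$ and plays $b\oplus p_i$.
3. At time 2, agent $i$, in state $x$, plays $x\oplus p_i$. This equals $b$.

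We have $\mu_2=(\frac12,\frac12)$ for both values of $b$. So under any Markov Red policy, $\nu_3$ is independent of $b$. The payoff is $\mathbb E|b-\nu_3(1)|=\frac12$.

Against $\phi\in\Phi$, let each Red agent play 1 at time 2 with probability $\mathbb E[\mu_3(1)\mid\mu_2,\nu_2]$. This policy lies in $\Psi$. Given $(\mu_2,\nu_2)$, the variables $\mu_3(1)$ and $\nu_3(1)$ have the same mean. Their variances are at most $1/(4N_1)$ and $1/(4N_2)$, which gives the stated bound.

**(ii)** Let $T=2$, and let every agent's next state equal its action. Put $r_1=\min\{\nu(0),\nu(1)\}$ and $r_2=\mu(1)$. Always playing 1 guarantees Blue a payoff of 1, and Red can hold the payoff to at most 1 by staying at 0.

Let $\phi$ always play 1, except that it plays 0 at time 1 if $\nu_1=(\frac12,\frac12)$. Suppose Red agents independently play 1 with probability $p$ at time 0. Then

$$\mathbb E\,r_1\ge\mathbb E[\nu_1(0)\nu_1(1)]=p(1-p)(1-1/N_2),$$

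$$\mathbb P\big(\nu_1(1)=\tfrac12\big)=\binom{N_2}{N_2/2}\big(p(1-p)\big)^{N_2/2}\le\frac{4p(1-p)}{\sqrt{N_2}}.$$

For $N_2\ge20$ the first quantity is at least the second, so $J\ge1$. Hence $\phi$ solves $\max_\Phi\min_\Psi J$. A non-identical Red team can split exactly in half, which gives $J=\frac12$. Prepending a step that sends all agents to 0 makes the example work from every initial state. ∎

## D Proof of Proposition 2

Let $d$ divide $N$, and let $\mathsf u$ be the uniform distribution on $d$ states. Put $\gamma=\min_p\mathbb E\,\mathrm{d_{TV}}(\hat p,\mathsf u)$, where $\hat p$ is the ED of $N$ independent samples from $p$.

**Step 1.** We show that $\gamma\ge\frac1{38}\sqrt{d/N}$. It suffices to prove $\mathbb E|\hat p(x)-1/d|\ge1/(19\sqrt{Nd})$ for each $x$. If $|p(x)-1/d|\ge1/(2\sqrt{Nd})$, this follows from Jensen's inequality.

Otherwise $1/(2d)\le p(x)\le3/4$. The centered binomial $Y=N(\hat p(x)-p(x))$ then has variance $v\ge N/(8d)\ge1/8$, and $\mathbb EY^4\le3v^2+v\le11v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/11}$. Therefore

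$$\mathbb E|\hat p(x)-1/d|\ge\tfrac12\,\mathbb E|\hat p(x)-p(x)|\ge\frac1{2\sqrt{88Nd}}\ge\frac1{19\sqrt{Nd}}.$$

**Step 2.** In both games, teammates start in a common state, each agent's next state equals its action, and $r_0=0$.

For the first game, take $N=N_1$ and $r_1=-\mathrm{d_{TV}}(\mu,\mathsf u)$. A non-identical Blue team earns 0, while an identical team earns at most $-\gamma$.

For the second game, take $N=N_2$, give Blue the states $\{0,1\}$, and set

$$r_1=\mu(1)\,\mathrm{d_{TV}}(\nu,\mathsf u)+\mu(0)\,\gamma/2.$$

Against identical Red policies, playing 1 with probability $q$ guarantees exactly $q\gamma+(1-q)\gamma/2$. So a Markov-perfect policy has $q=1$. A non-identical Red team holds this policy to 0, whereas $q=0$ guarantees $\gamma/2$. ∎

## E Proof of Theorem 2

*Sketch of Proof.* Blue uses the ED as a scale for weighing private bits. It publishes sums until the remaining candidate strings are far apart, and stops while the likeliest candidate has probability bounded away from 0 and 1. The agents then move according to whether their bits agree with that candidate. For (2), each bit is first amplified so that it controls many agents.

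In a *counting protocol*, each agent holds an independent private fair bit. In every round it sends 0 or 1, as a function of its index, its bit and the earlier totals. Only the total is announced.

**Lemma 3.** There are absolute constants $n_0,c_0>0$ with the following property. Let $n\ge n_0$ and $k\ge0$ be integers. Put $R=8n/\log_2n$ if $k=0$, and $R=3nk$ otherwise. There is a counting protocol for $100\cdot4^kn$ agents, with at most $R$ preliminary rounds and one final round, whose final total $S$ satisfies

$$\mathbb E\inf_{a\in\mathbb R}\mathbb E\big[\,|S-a|\;\big|\;\mathcal F\big]\ge c_02^kn.$$

Here $\mathcal F$ is generated by the preliminary totals.

*Proof.* Put $\delta=1/200$ and $\theta=\delta/8$. Agents that are not mentioned in a round send 0. All $o(1)$ terms refer to $n\to\infty$, uniformly in $k$.

**Step 1 (A weighing design).** Let $D_1=\lfloor n/(3\log_2n)\rfloor$ and $D_2=\lceil7n/\log_2n\rceil$. We claim that there are sets $I_1,\dots,I_{D_2}\subseteq[n]$ with two properties:

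- distinct binary strings with equal sums on $I_1,\dots,I_{D_1}$ differ in more than $\delta n$ places;
- the sums on all $D_2$ sets determine the string.

Choose the sets independently and uniformly. A vector in $\{-1,0,1\}^n$ with $s\ge1$ nonzero entries sums to zero on one set with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$. There are at most $(2n+1)^{\sqrt n}$ vectors with $s\le\sqrt n$, and at most $(2e/\delta)^{\delta n}\le2^{0.06n}$ with $s\le\delta n$. So the probability that either property fails is at most

$$(2n+1)^{\sqrt n}2^{-D_1}+2^{0.06n}n^{-D_1/4}+3^nn^{-D_2/4}=o(1).$$

**Step 2 (Amplification).** Form $n$ blocks. Each has one leader and groups $j=0,\dots,k-1$ of sizes $q_j=100\cdot2^{k+j}$. This uses at most $100\cdot4^k$ agents per block. Let $\beta_b$ be the bit of the leader of block $b$.

We treat the blocks one after another. In block $b$, let $s_j$ be the sum of the bits in group $j$, and put $R_j=\beta_b+s_0+\dots+s_{j-1}$. In round $j$, the leader and the groups before $j$ send their bits, while group $j$ sends its complemented bits. The total is $R_j+q_j-s_j$.

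We claim that $R_j=2^j\beta_b+c_j$, with $c_j$ public before round $j$. This holds for $j=0$. If it holds for $j$, then round $j$ reveals exactly $w_j=s_j-2^j\beta_b$, and $R_{j+1}=2^{j+1}\beta_b+c_j+w_j$. Thus, after $nk$ rounds, the sum of the bits in each block $b$ is $2^k\beta_b$ plus a public number.

Given $\beta_b$, the $w_j$ are independent shifted binomials. By unimodality, a unit shift changes $\mathrm{Bin}(q,\frac12)$ in total variation by its largest atom, which is at most $q^{-1/2}$. So the laws of $(w_j)_j$ under $\beta_b=0$ and $\beta_b=1$ are at distance at most

$$\sum_{j<k}\frac{2^j}{\sqrt{q_j}}\le\frac1{10(\sqrt2-1)}<\frac14.$$

The best public guess of $\beta_b$ is therefore correct with probability at most $5/8$.

From now on, $p$ denotes the largest posterior probability of a value of $\beta=(\beta_1,\dots,\beta_n)$, given the totals announced so far. The blocks are independent, so at this point $\mathbb Ep\le(5/8)^n$.

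**Step 3 (Separating the candidates).** The leaders announce the sums of $\beta$ on $I_1,\dots,I_{D_1}$. Afterwards, any two strings of positive posterior probability differ in more than $\delta n$ places.

An announcement with at most $n+1$ possible values changes $p$ to a value whose conditional expectation is at most $(n+1)p$. Since $(n+1)^{D_1}\le2^{n/2}$ and $\sqrt2\cdot5/8<1$, we now have $p<n^{-4}$ with probability $1-o(1)$.

If $k=0$, the leaders continue with $I_{D_1+1},I_{D_1+2},\dots$ until $p\ge n^{-4}$. This happens by round $D_2$. Each extra round starts with $p<n^{-4}$, so it produces $p\ge\theta$ with conditional probability at most $(n+1)n^{-4}/\theta$. There are at most $n$ such rounds. For $k=0$ the posterior is uniform on its support, so the support ends with at most $n^4$ strings.

For every $k$, this step therefore ends with $p<\theta$ with probability at least $1/2$. If it does not, all agents send 0 from then on.

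**Step 4 (Stopping before the string is known).** Suppose $p<\theta$. Two independent samples from the posterior are distinct with probability at least $1/2$, and then differ in more than $\delta n$ places. Hence there is a coordinate $b$ at which they differ with probability at least $\delta/2$. Both values of $\beta_b$ then have posterior probability at least $\delta/4$.

The leader of the first such block announces its bit. This multiplies $p$ by at most $4/\delta$, so the new value is at most $1/2$. We repeat while $p<\theta$, and end with

$$\theta\le p\le\tfrac12.$$

No bit is announced twice, so this takes at most $n$ rounds. If $k=0$, each round shrinks the support by a factor of at most $1-\delta/4$, so $O(\log n)$ rounds suffice. The total number of preliminary rounds is at most $D_2+O(\log n)\le R$ for $k=0$, and at most $nk+D_1+n\le R$ for $k\ge1$.

**Step 5 (The final round).** Let $z$ be the first string of largest posterior probability. The agents of block $b$ send their bits if $z_b=0$, and their complemented bits otherwise. By Step 2, $S$ is a public number plus $2^k$ times the Hamming distance between $\beta$ and $z$.

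That distance is zero with conditional probability $p\ge\theta$. It exceeds $\delta n$ with conditional probability $1-p\ge\theta$. Hence $\mathbb E[|S-a|\mid\mathcal F]\ge\theta\delta2^kn$ for every $a$. The lemma follows with $c_0=\theta\delta/2$. ∎

*Proof of Theorem 2.*

**Step 1 (Upper bound).** Against $\phi\in\Phi$, Red can copy Blue's action distribution at time $T-1$. By (5), this holds the payoff to at most $\sqrt{d/N}$. In particular, $W_0\le\sqrt{d/N}$. Rewards are nonnegative, so

$$\underline J^{\rm rec}-\sqrt{d/N}\le\mathcal E(\phi)\le\underline J^{\rm rec}.\tag{7}$$

Since all agents are reset at time $T-1$, we have $\ell_t=0$ for $t\le T-2$. Theorem 1(c) gives $\ell_{T-1},\ell_T\le1$. Theorem 1(b) now yields

$$\underline J^{\rm rec}\le\sqrt{d/N}+14\sqrt{dT\log(70T)/N}\le15\sqrt{dT\log(70T)/N}.$$

**Step 2 (Embedding the protocol).** Form $\lfloor d/2\rfloor$ Blue squads, each with $M=\lfloor N/\lfloor d/2\rfloor\rfloor$ agents. Then $N/d\le M\le3N/d$. Any remaining agents stay at state 1. Squad $j$ sends 0 by moving to state $2j-1$ and sends 1 by moving to state $2j$. Its total is then $N\mu_t(2j)$.

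Suppose that

$$n\ge n_0,\qquad100\cdot4^kn\le M,\qquad R\le T-2.$$

Each squad independently runs the protocol of Lemma 3. It plays the preliminary rounds from time 1 on, sends 0 while waiting, and plays the final round at time $T$. This is a policy in $\Phi^{\rm rec}$.

For any $\psi\in\Psi^{\rm rec}$, the ED $\nu_T$ is a function of $\mu_0,\dots,\mu_{T-1}$ and Red's own random inputs. Those inputs are independent of Blue's bits, and the squads are independent of each other. Lemma 3 thus gives $\mathbb E|\mu_T(2j)-\nu_T(2j)|\ge c_02^kn/N$ for every squad $j$. Summing over the squads,

$$\underline J^{\rm rec}\ge\frac{\lfloor d/2\rfloor}{2N}\,c_02^kn\ge\frac{c_02^kn}{4M}.\tag{8}$$

**Step 3 (Choice of parameters).** For (1), take $k=0$ and

$$n=\big\lfloor\min\{M/100,\ T\log_2T/10\}\big\rfloor.$$

For large $C$ we have $n\ge n_0$ and $8n/\log_2n\le0.8T\le T-2$. Then (7) and (8) give (1).

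For (2), take $n=\lfloor T/(4\log_2N)\rfloor$, which is at least $n_0$ for large $C$. If $400n>M$, then $T>M/400$, and the previous choice already bounds $\underline J^{\rm rec}$ below by an absolute constant.

Otherwise, let $k\ge1$ be the largest integer with $100\cdot4^kn\le M$. Then $k\le\log_2N$, so $3nk\le3T/4\le T-2$. Also $2^k\ge\sqrt{M/(400n)}$, so (8) gives $\underline J^{\rm rec}\ge c_0\sqrt{n/M}/80$. In both cases,

$$\underline J^{\rm rec}\ge c'\min\Big\{1,\sqrt{\frac{dT}{N\log N}}\Big\}$$

for an absolute constant $c'>0$. After enlarging $C$, the right side is at least $2\sqrt{d/N}$. Now (7) gives (2).

**Step 4 (The threshold).** If $dT\log T/N\to0$, the upper bound tends to zero. Otherwise this ratio is bounded below along a subsequence. Since $d/N\to0$, we have $T\to\infty$ along that subsequence, and (1) keeps $\mathcal E(\phi)$ bounded away from zero. ∎
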